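\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\M}[1]{\mathcal{M}\sem{#1}}
\newcommand{\ot}[1]{o\langle #1\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\closr}{\mathbf{closr}}
\newcommand{\Apply}{\mathit{Apply}}
\newcommand{\IO}{\mathit{IOMatch}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Refinement Types Are Complete for Tame Theories of Closures over Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Higher-order constrained Horn clauses (HoCHC) can be reduced to first-order clauses in two ways. Refinement types stay inside the background theory but are incomplete. Defunctionalization is complete, but it leaves the solver to find an invariant in some theory of closures. This paper determines what such invariants can prove over linear integer arithmetic when they are \emph{tame}, meaning that the model they describe defines, without parameters, only Presburger relations on the integers.

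For simply sorted problems whose arguments are integers or relations, we prove that every tame model of the defunctionalized clauses yields a refinement typing with ghost integer parameters and Presburger refinements. This covers all invariants that are first-order definable over the datatype of closures, and all that are given by Presburger catamorphisms. The converse fails: there is a typable problem for which every model of the defunctionalized clauses defines multiplication. It holds once closures capture all variables in scope. Typability is then equivalent to having a tame model, and to having a model in which closures are integer vectors with Presburger operations.

The proof rests on a theorem of independent interest. If a many-sorted structure contains $(\Z,+,<)$ and defines no new relation on $\Z$ without parameters, then each of its definable families of relations on $\Z$ consists of instances of a single Presburger formula.
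\end{abstract}

\section{Introduction}

\subsection{Background}

A Horn clause solver proves a program safe by exhibiting a solution in a language that it can check. For first-order clauses over linear integer arithmetic there is an agreed language, namely Presburger formulas. For higher-order constrained Horn clauses \cite{COR18} there are competing ones.

Cathcart Burn, Ong and Ramsay \cite{COR18} describe solutions by refinement types, and their method misses some solvable problems. Pham, Ramsay and Ong \cite{PRO18} remove this defect by Reynolds's defunctionalization \cite{Rey72}, which turns each higher-order problem into an equisolvable first-order one with a datatype of closures. However, their experiments show that neither method dominates the other in practice. They identify the theory of closures as a weakness of the reduction and ask how it should be handled.

Equisolvability does not say which problems acquire a solution that can be written down. That depends on the language for closures, and there are many candidates: equality and selectors, quantifiers over closures, tree automata, numerical measures, and whatever is invented next. These languages can also inspect the syntax of a closure, which no type can do. It is therefore natural to expect richer theories of closures to prove more and more programs safe, and to leave refinement types behind.

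We show that this does not happen as long as the theory of closures defines no new relations on the integers. All such theories are subsumed by one refinement type system. After a small change to the defunctionalization algorithm, they jointly prove exactly what that system proves.

\subsection{Related work}

\paragraph{Defunctionalization}
Bj{\o}rner, McMillan and Rybalchenko \cite{BMR13} proposed encoding closures by datatypes in Horn clauses. Soundness and completeness for HoCHC are proved in \cite{PRO18}, and Ong and Wagner \cite{OW19} prove them for another first-order translation. These results concern the existence of arbitrary solutions. Appendix~C.2 of \cite{PRO18} lists obstacles to reading a higher-order solution off a first-order one. Our way around them is a logical relation of the kind used in \cite{COR18,OW19}.

\paragraph{Completeness of refinement types}
The closest earlier result is due to Unno, Terauchi and Kobayashi \cite{UTK13}. They add ghost integer parameters to refinement types and obtain relative completeness by instantiating the parameters with G\"odel numbers of closures; see also \cite{UST18,KIKT20}. We take the ghost parameters from their work. Their completeness proof needs an assertion language that can encode computations, so it does not apply to the linear arithmetic used by solvers. In the finite-state setting, the correspondence between intersection types and finite models is well known \cite{Sal09}. Our main theorem can be read as a counterpart of it for integer data.

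\paragraph{Invariants over datatypes}
Kostyukov, Mordvinov and Fedyukovich \cite{KMF21} compare first-order definable and regular invariants of Horn clauses over datatypes, and show that neither class contains the other. Katsura, Kobayashi, Sakayori and Sato \cite{KKSS25} solve such clauses by synthesizing catamorphisms into integer vectors. Their certificates, when linear, are instances of what we call vector models.

\paragraph{Presburger arithmetic and stable embeddedness}
Michaux and Villemaire \cite{MV96} and Muchnik \cite{Muc03} characterize when a single relation is Presburger. We borrow their idea of defining an extremal witness to a failure of periodicity, but we need a result about families indexed by another sort. In model-theoretic terms, we need $\Z$ to be stably embedded. The criteria of Hasson and Onshuus \cite{HO10} and of Pillay \cite{Pil11} assume control over sets defined \emph{with} parameters from the other sorts, and Cluckers's theorem on Presburger-minimal theories \cite{Clu03} assumes control over definable sets in all models. Our hypothesis concerns only parameter-free definitions in one structure. The last step of our proof, from one variable to several, follows \cite{Clu03,Pil11}.

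\subsection{Contributions}

All results concern the standard integers and simply sorted programs without Boolean arguments. A model of the defunctionalized clauses is called tame if every relation on $\Z$ that it defines without parameters is Presburger. Nothing is assumed about what its closures are.
\begin{enumerate}
\item Every tame model yields a refinement typing with ghost integer parameters and Presburger refinements (Theorem~\ref{thm:first}).
\item If closures capture every variable in scope, every such typing yields a model whose closures are integer vectors and whose operations are Presburger (Theorem~\ref{thm:second}). This gives an exact characterization of typability (Theorem~\ref{thm:main}).
\item The change to the algorithm is needed. Under the algorithm of \cite{PRO18}, some typable problem has no model with a decidable first-order theory (Theorem~\ref{thm:narrow}).
\item In every tame structure, every definable family of relations on $\Z$ is uniformly Presburger (Theorem~\ref{thm:rigid}). This supplies the ghost parameters in the first result, and takes the place of G\"odel numbering.
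\end{enumerate}

\subsection{Outline of this paper}

Section~\ref{sec:prelim} defines problems, closure models and refinement types. Section~\ref{sec:example} uses an example to show why closures must capture more variables. Section~\ref{sec:algorithm} gives the modified algorithm and derives the main theorem. Section~\ref{sec:limits} presents consequences and limitations, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:generic}, \ref{app:tame} and \ref{app:second} contain the longer proofs.

\section{Preliminaries}\label{sec:prelim}

A relation or function on the integers is \emph{Presburger} if it is first-order definable in $(\Z,+,<,0,1)$.

\subsection{Logic program safety problems}

Argument sorts $\sigma$ and relational sorts $\rho$ are given by
\[
\sigma ::= \iota \mid \rho \qquad\qquad \rho ::= \sigma_1\to\cdots\to\sigma_k\to o \quad (k\ge 1).
\]
Thus $o$ is not an argument sort. A Boolean can be passed as a constant relation of sort $\iota\to o$.

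We use the monotone semantics of \cite{COR18}. The poset $\M{\iota}$ is $\Z$ ordered by equality, and $\M{o}$ is $\{0\sqsubseteq 1\}$. An arrow sort denotes the monotone functions, ordered pointwise. Each $\M{\rho}$ is a complete lattice, whose greatest element is written $\top$.

We take problems in the form produced by the preprocessing of \cite{PRO18}, in which anonymous functions have been lifted and higher-order quantifiers removed. A \emph{term} is a linear integer term $t$ or a well-sorted application $h\,N_1\cdots N_j$, where $j\geq 0$, the head $h$ is a relational variable, and the $N_i$ are terms. An \emph{atom} is a term of sort $o$. \emph{Goal formulas} are built from atoms and Presburger formulas by $\land$, $\lor$ and existential quantification over $\iota$.

A \emph{problem} $\PP$ consists of finitely many top-level relational variables $X$, one equation $X\,x_1\cdots x_m=F_X$ for each of them, and a goal formula $G$. The goal formula $F_X$ may use the top-level variables and the \emph{parameters} $x_i$, and $G$ may use only the top-level variables. The \emph{scope} of an occurrence of an atom lists the parameters of its equation and the variables bound by the quantifiers above it. We assume these variables are distinct.

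A \emph{solution} is a valuation $\alpha$ of the top-level variables such that $\sem{G}(\alpha)=0$ and $\sem{\lambda\bar x.F_X}(\alpha)\sqsubseteq\alpha(X)$ for every $X$.

\subsection{Defunctionalization}

We recall the output of \cite{PRO18}, up to logical equivalence. All relational sorts are replaced by a single sort $\closr$. A top-level variable $X$ of arity $m$ has constructors $C_X^0,\dots,C_X^{m-1}$, where $C^i_X$ builds a closure from the first $i$ arguments. There are predicates $\Apply(c,u,c')$ and $\IO(c,u)$. Each has one version for integers $u$ and one for closures $u$, and we omit the subscripts that distinguish them.

For a term $N$ of argument sort, the formula $N\Downarrow u$ is defined by
\begin{gather*}
(t\Downarrow u) := (u=t),\qquad (x\Downarrow u):=(u=x),\qquad (X\Downarrow u):=(u=C_X^0),\\
(E\,N\Downarrow u):=\exists u_1,u_2.\ E\Downarrow u_1\land N\Downarrow u_2\land\Apply(u_1,u_2,u),
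\end{gather*}
where $x$ is a parameter. The formula $F'$ results from $F$ by replacing each atom $E\,N$ with $\exists u_1,u_2.\ E\Downarrow u_1\land N\Downarrow u_2\land\IO(u_1,u_2)$. The defunctionalized clauses are the universal closures of
\begin{gather}
\Apply\bigl(C_X^i(x_1,\dots,x_i),\,x_{i+1},\,C_X^{i+1}(x_1,\dots,x_{i+1})\bigr)\quad(0\le i\le m-2),\tag{D1}\\
F_X'\Rightarrow \IO\bigl(C_X^{m-1}(x_1,\dots,x_{m-1}),\,x_m\bigr),\tag{D2}\\
\neg G'.\tag{D3}
\end{gather}

\subsection{Closure models}

\begin{definition}
A \emph{structure over $\Z$} is a many-sorted first-order structure in which one sort is $\Z$, with the usual $+$, $<$, $0$ and $1$. It is \emph{tame} if every relation on $\Z$ that it defines without parameters is Presburger. A \emph{closure model} of $\PP$ is a structure over $\Z$ that satisfies (D1)--(D3).
\end{definition}

A closure model may have further sorts and symbols. Its constructors need not be injective and need not generate $\closr$. Two special kinds correspond to existing solvers.
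\begin{itemize}
\item In an \emph{elementary model}, $\closr$ is the datatype of finite constructor terms, and $\Apply$ and $\IO$ are first-order definable from arithmetic and the constructors. The definitions may use equality, selectors and quantifiers on closures.
\item In a \emph{vector model}, $\closr$ is a Presburger subset of some $\Z^d$, and the constructors, $\Apply$ and $\IO$ are Presburger. Evaluating constructor terms in such a model is a catamorphism from the datatype to $\Z^d$.
\end{itemize}
Neither kind has further symbols. Vector models are clearly tame. The following is proved in Appendix~\ref{app:term} by quantifier elimination in the style of Mal'cev \cite{Mal71}.

\begin{proposition}\label{prop:term}
Elementary models are tame.
\end{proposition}

\subsection{Refinement types}

We extend the types of \cite{COR18} by ghost quantifiers and intersections:
\[
\tau ::= \ot{\varphi}\mid x{:}\iota\to\tau\mid\tau_1\to\tau_2\mid\forall a.\,\tau\mid\tau_1\land\tau_2 .
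\]
Here $\varphi$ is a Presburger formula, and $x$ and $a$ are integer variables. Each type refines a sort. Both sides of an intersection refine the same sort, and the left side of $\tau_1\to\tau_2$ refines a relational sort.

Given values for its free variables, a type denotes an element $\sem\tau$ of the lattice of its sort. The type $\ot\varphi$ denotes the truth value of $\varphi$, the connectives $\forall$ and $\land$ denote meets, and
\[
\sem{x{:}\iota\to\tau}\,n=\sem{\tau[n/x]},\qquad
\sem{\tau_1\to\tau_2}\,f=\begin{cases}\sem{\tau_2}&\text{if } f\sqsubseteq\sem{\tau_1},\\ \top&\text{otherwise.}\end{cases}
\]
A relation $f$ has type $\tau$ when $f\sqsubseteq\sem\tau$.

\begin{definition}
A \emph{typing} of $\PP$ assigns to each top-level variable $X$ a closed type $\Gamma(X)$ of its sort, such that $X\mapsto\sem{\Gamma(X)}$ is a solution.
\end{definition}

This definition does not depend on a choice of typing rules. We will also show that the following rules suffice, where $\circ$ is $\land$ or $\lor$:
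\begin{gather*}
\frac{}{\Gamma\vdash h:\Gamma(h)}\ \textsc{(Var)}\qquad
\frac{}{\Gamma\vdash\varphi:\ot\varphi}\ \textsc{(Con)}\qquad
\frac{\Gamma\vdash F:\ot\varphi}{\Gamma\vdash\exists y.F:\ot{\exists y.\varphi}}\ \textsc{(Exi)}\\[4pt]
\frac{\Gamma\vdash F_1:\ot{\varphi_1}\quad\Gamma\vdash F_2:\ot{\varphi_2}}{\Gamma\vdash F_1\circ F_2:\ot{\varphi_1\circ\varphi_2}}\ \textsc{(Log)}\qquad
\frac{\Gamma\vdash F:\ot\varphi\quad\Z\models\varphi\Rightarrow\psi}{\Gamma\vdash F:\ot\psi}\ \textsc{(Sub)}\\[4pt]
\frac{\Gamma\vdash E:x{:}\iota\to\tau}{\Gamma\vdash E\,t:\tau[t/x]}\qquad
\frac{\Gamma\vdash E:\tau_1\to\tau_2\quad\Gamma\vdash N:\tau_1}{\Gamma\vdash E\,N:\tau_2}\ \textsc{(App)}\\[4pt]
\frac{\Gamma\vdash E:\tau}{\Gamma\vdash\lambda y.E:y{:}\iota\to\tau}\qquad
\frac{\Gamma,z:\tau_1\vdash E:\tau_2}{\Gamma\vdash\lambda z.E:\tau_1\to\tau_2}\ \textsc{(Abs)}\\[4pt]
\frac{\Gamma\vdash\lambda z.E\,z:\tau}{\Gamma\vdash E:\tau}\ \textsc{(Eta)}\qquad
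\frac{\Gamma\vdash E:\tau}{\Gamma\vdash E:\forall a.\tau}\ \textsc{(Gen)}\qquad
\frac{\Gamma\vdash E:\forall a.\tau}{\Gamma\vdash E:\tau[g/a]}\ \textsc{(Inst)}
\end{gather*}
The integer variables $y$ and $a$ are not free in $\Gamma$. In \textsc{(Gen)} and \textsc{(Eta)}, the variables $a$ and $z$ are not free in $E$. In \textsc{(Inst)}, $g$ is any Presburger function of integer variables.

An assignment $\Gamma$ of closed types is \emph{derivable} if $\Gamma\vdash G:\ot{\mathsf{false}}$ and $\Gamma\vdash\lambda\bar x.F_X:\Gamma(X)$ for every $X$. Each rule preserves the property that $\sem{E}(\sem\Gamma)\sqsubseteq\sem\tau$ for all values of the integer variables; the second \textsc{(Abs)} rule does so by monotonicity. Hence every derivable assignment is a typing.

\section{Types and closures on an example}\label{sec:example}

\subsection{Overview}

The following problem $\PP_0$ chooses an integer $y$, builds a set from integers other than $y$, and asserts that $y$ is not in the set:
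\begin{align*}
\nm{Empty}\ x&=\mathsf{false}\\
\nm{Ins}\ z\ f\ x&=(x=z)\lor f\,x\\
\nm{Loop}\ y\ f&=f\,y\lor\exists z.\ z\ne y\land\nm{Loop}\ y\ (\nm{Ins}\ z\ f)\\
G&=\exists y.\ \nm{Loop}\ y\ \nm{Empty}.
\end{align*}
The term $\nm{Ins}\ z\ f$ is what lambda lifting makes of $\lambda x.\,x=z\lor f\,x$. Let $\nm{Av}(y)$ be the type $x{:}\iota\to\ot{x\ne y}$ of sets that avoid $y$. Then $\PP_0$ has the typing
\begin{align*}
\nm{Empty}&: x{:}\iota\to\ot{\mathsf{false}}\\
\nm{Ins}&:\forall y.\ z{:}\iota\to\nm{Av}(y)\to x{:}\iota\to\ot{x\ne y\lor z=y}\\
\nm{Loop}&: y{:}\iota\to\nm{Av}(y)\to\ot{\mathsf{false}}.
\end{align*}

\subsection{Capture of free variables}

The typing describes the set relative to $y$. The closure of $\nm{Ins}\ z\ f$ does not contain $y$, so a closure model has to describe the set correctly for all $y$ at once. This leaves no room for approximation.

\begin{theorem}\label{thm:narrow}
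The problem $\PP_0$ has a typing, but every closure model of $\PP_0$ defines multiplication on $\Z$ without parameters. Hence no closure model of $\PP_0$ is tame or has a decidable first-order theory.
\end{theorem}
\begin{proof}
Write $x\in c$ for $\IO(c,x)$, and $L(y,c)$ for $\IO(C^1_{\nm{Loop}}(y),c)$. Given integers $z_1,\dots,z_n$, let $c_0=C^0_{\nm{Empty}}$ and $c_i=C^2_{\nm{Ins}}(z_i,c_{i-1})$. By (D2) for $\nm{Ins}$, every $z_i$ belongs to $c_n$. Suppose that some other integer $y$ belongs to $c_n$. Then (D1) and (D2) give $L(y,c_n),L(y,c_{n-1}),\dots,L(y,c_0)$ in turn, which contradicts (D3). So every finite set of integers is the set of members of some closure.

It follows that, for $d>0$ and $n\ge 0$, the number $d$ divides $n$ if and only if
\[
\forall c.\ \bigl(n\in c\land\forall x.\,(x\in c\land x\ge d\Rightarrow x-d\in c)\bigr)\Rightarrow 0\in c .
\]
Indeed, if $d$ does not divide $n$, the set $\{n,n-d,\dots,n\bmod d\}$ is a counterexample. Divisibility defines $n^2+n=\mathrm{lcm}(n,n+1)$ for $n\geq1$, and hence multiplication.\qed
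\end{proof}

\subsection{Capture of the whole scope}

Now replace $\nm{Ins}\ z\ f$ by $Y\,y\,f\,z$, with the new equation $Y\,y\,f\,z\,x=\nm{Ins}\ z\ f\ x$, and treat the argument $\nm{Empty}$ in the same way. The parameter $y$ is never used by $Y$, but a model can use it. A set can be abstracted to either ``avoids $y$'' or ``unknown''. The closure of $Y\,y\,f\,z$ receives the first value when $f$ avoids $y$ and $z\ne y$. This abstraction needs only a tag and one integer. The next section shows that the same repair works for every typing at every order.

\section{Algorithm}\label{sec:algorithm}

\subsection{Preprocessing}

An argument is \emph{simple} if it is an integer term or a parameter. The \emph{full-capture form} $\hP$ of $\PP$ is obtained by repeating the following step. Choose an occurrence of an atom, with scope $\bar v$, and a non-simple argument $N$ of it that was not put there by an earlier step. Replace that argument by $Y\,\bar v$, where $Y$ is a new top-level variable, and add the equation
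\[
Y\,\bar v\,\bar z=N\,\bar z ,
\]
where the fresh parameters $\bar z$ make $N\,\bar z$ an atom. The non-simple arguments of $N\,\bar z$ are proper subterms of $N$, so the process stops after at most one step for each subterm occurrence of $\PP$. The modified algorithm defunctionalizes $\hP$ as before.

\begin{lemma}\label{lem:restrict}
Every solution of $\PP$ extends to a solution of $\hP$. Every solution of $\hP$ restricts to a solution of $\PP$.
\end{lemma}
\begin{proof}
Consider one step. To extend a solution, interpret $Y$ as $\lambda\bar v.N$. Conversely, a solution of the new problem satisfies $\sem N\sqsubseteq\sem{Y\,\bar v}$, so it solves the old problem by monotonicity.\qed
\end{proof}

The rest of this section establishes the main theorem.

\begin{theorem}\label{thm:main}
For a problem $\PP$ over linear integer arithmetic, as defined in Section~\ref{sec:prelim}, the following are equivalent.
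\begin{enumerate}
\item[(a)] $\PP$ has a typing.
\item[(b)] $\PP$ has a derivable typing without intersections.
\item[(c)] $\hP$ has a vector model.
\item[(d)] $\hP$ has a tame closure model.
\end{enumerate}
They all hold if $\PP$ itself has a tame closure model.
\end{theorem}

\subsection{Generic types}

We use one parametrized type for each sort. Put $d_\iota=1$. A \emph{basis} assigns to each $\rho=\sigma_1\to\cdots\to\sigma_k\to o$ a dimension $d_\rho\ge1$ and a Presburger formula $\theta_\rho(a,b_1,\dots,b_k)$. Here $a$ ranges over $\Z^{d_\rho}$ and $b_j$ over $\Z^{d_{\sigma_j}}$, and we require $\theta_\rho(0,\bar b)$ to be true for all $\bar b$. Vectors in $\Z^{d_\sigma}$ are called \emph{codes} of sort $\sigma$. The \emph{generic type} of $\rho$ is
\[
T_\rho(a)=B_1\cdots B_k\ \ot{\theta_\rho(a,\bar b)},
\]
where the prefix $B_j$ is ``$b_j{:}\iota\to$'' if $\sigma_j=\iota$, and ``$\forall b_j.\,T_{\sigma_j}(b_j)\to$'' otherwise. We drop sort subscripts when they are clear.

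Write $|a|$ for $\sem{T_\rho(a)}$, and let $|n|=n$ at sort $\iota$. Unfolding the definitions gives
\begin{equation}\label{eq:zero}
|a|\,f_1\cdots f_k=0\iff\exists\bar b.\ \neg\theta(a,\bar b)\land\textstyle\bigwedge_j f_j\sqsubseteq|b_j| .
\end{equation}
In particular, $|0|=\top$ at relational sorts. By \eqref{eq:zero} and monotonicity, every $f\in\M\rho$ satisfies
\begin{equation}\label{eq:below}
f\sqsubseteq|a|\iff\forall\bar b.\ \bigl(f\,|b_1|\cdots|b_k|=1\Rightarrow\theta(a,\bar b)\bigr).
\end{equation}
A basis is \emph{tight} if $\theta(a,\bar b)$ is equivalent to $|a|\,|b_1|\cdots|b_k|=1$ at every sort.

Fix a basis and a code $n_X$ for each top-level variable $X$. A \emph{code environment} $\eta$ assigns a code to each variable in a scope. We put $\eta(X)=n_X$, and let $\eta(t)$ be the value of an integer term $t$. We write $\sem{\cdot}_\eta$ for the semantics in which each variable $v$ denotes $|\eta(v)|$. The next three lemmas are proved in Appendix~\ref{app:generic}.

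\begin{lemma}\label{lem:definable}
For each term $N$ of argument sort and each goal formula $F$, the relations $\sem N_\eta\sqsubseteq|a|$ and $\sem F_\eta=1$ are Presburger in $\eta$ and $a$. Defining formulas can be computed from the basis.
\end{lemma}

\begin{lemma}\label{lem:normal}
From closed types $\Gamma(X)$ one can compute a tight basis and codes $n_X$ with $|n_X|=\sem{\Gamma(X)}$. It is decidable whether $\Gamma$ is a typing.
\end{lemma}

The third lemma says that, at any one call, the arguments can be replaced by codes without changing the result.

\begin{lemma}\label{lem:ghost}
Let the basis be tight, and let $A=h\,N_1\cdots N_k$ be an atom in a given scope. There are Presburger functions $g_1,\dots,g_k$ such that, for every $\eta$,
\begin{enumerate}
\item[(i)] $\sem{N_j}_\eta\sqsubseteq|g_j(\eta)|$ for all $j$, and $g_j(\eta)=\eta(N_j)$ if $N_j$ is simple;
\item[(ii)] $\theta(\eta(h),g_1(\eta),\dots,g_k(\eta))$ holds if and only if $\sem A_\eta=1$.
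\end{enumerate}
\end{lemma}

The function $g_j$ may depend on variables that do not occur in $N_j$. This is the reason for full capture.

\subsection{Valuation extraction}\label{sec:extraction}

Let $\mathcal B$ be any closure model of a problem. We extract a solution from it. Since $\Apply$ need not be a function in $\mathcal B$, we work with closures whose outermost constructor is kept symbolic.

Let $D_\iota=\Z$. For a relational sort $\rho$, let $D_\rho$ consist of the tuples $e=(X,u_1,\dots,u_i)$ such that $X$ has sort $\sigma_1\to\cdots\to\sigma_i\to\rho$, and $u_j$ is an integer if $\sigma_j=\iota$ and a closure of $\mathcal B$ otherwise. Put $\fold(e)=C_X^i(u_1,\dots,u_i)$, and $\fold(n)=n$ for integers.

Suppose that $\rho$ has arity $k$, and let $e_1,\dots,e_k$ lie in the sets $D_\sigma$ for its argument sorts. With $m=i+k$ and $u_{i+j}=\fold(e_j)$, define
\[
\Ev(e,e_1,\dots,e_k)\ :\Longleftrightarrow\ \IO\bigl(C_X^{m-1}(u_1,\dots,u_{m-1}),u_m\bigr).
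\]
By induction on sorts, define $n^\sharp=n$ for integers, and define $e^\sharp$ by
\begin{equation}\label{eq:sharp}
e^\sharp f_1\cdots f_k=0\ :\Longleftrightarrow\ \exists e_1,\dots,e_k.\ \neg\Ev(e,e_1,\dots,e_k)\land\textstyle\bigwedge_j f_j\sqsubseteq e_j^\sharp .
\end{equation}
The zero set of $e^\sharp$ is downward closed, so $e^\sharp\in\M\rho$.

\begin{lemma}\label{lem:extract}
The valuation $\alpha(X)=(X)^\sharp$ is a solution.
\end{lemma}
\begin{proof}
For $e=(X,\bar u)$ of arity at least $2$, put $e\cdot e_1=(X,\bar u,\fold(e_1))$. Then $\Ev(e\cdot e_1,e_2,\dots,e_k)$ is equivalent to $\Ev(e,e_1,\dots,e_k)$, so \eqref{eq:sharp} gives $e^\sharp e_1^\sharp\sqsubseteq(e\cdot e_1)^\sharp$. Moreover, (D1) gives $\Apply(\fold(e),\fold(e_1),\fold(e\cdot e_1))$.

Let $\xi$ map the variables of a scope into the sets $D_\sigma$. Evaluate a term $N$ of argument sort to $N^\xi$ by reading $X$ as $(X)$ and application as ``$\cdot$''. By the two facts above and induction on $N$, we have $\sem N(\alpha,\xi^\sharp)\sqsubseteq(N^\xi)^\sharp$, and $N\Downarrow\fold(N^\xi)$ holds in $\mathcal B$ under $\fold\circ\xi$.

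If an atom $E\,N$ is true under $(\alpha,\xi^\sharp)$, then $(E^\xi)^\sharp(N^\xi)^\sharp=1$. By \eqref{eq:sharp} we get $\Ev(E^\xi,N^\xi)$, that is, $\IO(\fold(E^\xi),\fold(N^\xi))$. So the translation of the atom holds. By induction on $F$,
\[
\sem F(\alpha,\xi^\sharp)=1\quad\text{implies that $F'$ holds in $\mathcal B$ under $\fold\circ\xi$.}
\]
With (D3), this gives $\sem G(\alpha)=0$. Next suppose $\alpha(X)\,\bar f=0$, and let $\xi$ map the parameters of $X$ to witnesses for \eqref{eq:sharp}. The conclusion of (D2) fails under $\fold\circ\xi$, so $F_X'$ fails too. Thus $\sem{F_X}(\alpha,\xi^\sharp)=0$, and $\sem{F_X}(\alpha,\bar f)=0$ by monotonicity.\qed
\end{proof}

\subsection{Tame structures}

Equations \eqref{eq:zero} and \eqref{eq:sharp} have the same shape. The first quantifies over integer vectors and the second over closures. To pass from the second to the first, we must describe the behaviour of each closure by boundedly many integers. Tameness says nothing directly about sets that depend on a closure, but it turns out to be enough.

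\begin{theorem}\label{thm:rigid}
Let $\mathcal B$ be a tame structure over $\Z$. Let $\varphi(\bar x,\bar u)$ be a formula, where $\bar x$ are integer variables and $\bar u$ are variables of any sorts. Then there is a Presburger formula $\psi(\bar x,\bar a)$ such that
\[
\mathcal B\models\forall\bar u\,\exists\bar a\,\forall\bar x.\ \varphi(\bar x,\bar u)\Leftrightarrow\psi(\bar x,\bar a).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tame}. From a family of unbounded complexity, it selects a subfamily that is indexed by integers and still has unbounded complexity, which tameness forbids. The difficulty is that a formula cannot ask for a set with many elements, since cardinality is not definable. We get around this with a definable way of shrinking a finite set that preserves its cardinality.

\subsection{Equivalence of types and models}

\subsubsection{First direction}

\begin{theorem}\label{thm:first}
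If a problem has a tame closure model, then it has a typing.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the model, and use the notation of Section~\ref{sec:extraction}. Each $D_\rho$ is a finite disjoint union of products of sorts of $\mathcal B$. So formulas of $\mathcal B$ can quantify over it, and $\Ev$ is definable. By induction on sorts, we construct a basis and relations $\Code_\sigma\subseteq D_\sigma\times\Z^{d_\sigma}$, definable in $\mathcal B$ without parameters, such that
\[
\text{every $e$ has some $a$ with $\Code(e,a)$,}\qquad\text{and}\qquad \Code(e,a)\text{ implies }e^\sharp=|a| .
\]
At sort $\iota$, take equality. For $e\in D_\rho$, let
\[
U_e=\bigl\{\bar b\ \big|\ \forall e_1,\dots,e_k.\ \textstyle\bigwedge_j\Code(e_j,b_j)\Rightarrow\Ev(e,e_1,\dots,e_k)\bigr\}.
\]
Apply Theorem~\ref{thm:rigid} to each of the finitely many parts of $D_\rho$. Combine the resulting formulas by an additional tag parameter, reserving the tag $0$ for the formula $\mathsf{true}$. This gives $\theta_\rho$ such that each $U_e$ equals $\{\bar b\mid\theta_\rho(a,\bar b)\}$ for some $a$. Let $\Code_\rho(e,a)$ assert this equality.

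Suppose $\Code_\rho(e,a)$. By \eqref{eq:zero}, $|a|\,\bar f=0$ holds exactly when there are $\bar b$ and $e_1,\dots,e_k$ such that $\neg\Ev(e,e_1,\dots,e_k)$, and $\Code(e_j,b_j)$ and $f_j\sqsubseteq|b_j|$ for all $j$. By the induction hypothesis, this is the right-hand side of \eqref{eq:sharp}. Hence $|a|=e^\sharp$.

Finally, choose $n_X$ with $\Code((X),n_X)$. By Lemma~\ref{lem:extract}, $\Gamma(X)=T(n_X)$ is a typing.\qed
\end{proof}

\subsubsection{Second direction}

The functions of Lemma~\ref{lem:ghost} have two uses. They instantiate ghost parameters in a derivation, and they interpret the constructors of the new variables of $\hP$. Appendix~\ref{app:second} carries out both constructions.

\begin{theorem}\label{thm:second}
If $\PP$ has a typing, then it has a derivable typing by generic types, and $\hP$ has a vector model.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:second}, (a) implies (b) and (c). Clearly (b) implies (a), and (c) implies (d). If (d) holds, then $\hP$ has a typing by Theorem~\ref{thm:first}, and its restriction is a typing of $\PP$ by Lemma~\ref{lem:restrict}. The last claim is Theorem~\ref{thm:first} applied to $\PP$.\qed
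\end{proof}

\section{Consequences and limitations}\label{sec:limits}

\subsection{Consequences}

\begin{corollary}\label{cor:elementary}
If $\PP$ or $\hP$ has an elementary model, then $\PP$ has a derivable typing and $\hP$ has a vector model.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:term} with Theorem~\ref{thm:main}.\qed
\end{proof}

Thus, after full capture, testing closures for equality or quantifying over them proves nothing that a Presburger catamorphism cannot prove. This is a special property of defunctionalized programs. Consider the following clauses over lists of integers:
\[
a\ne b\Rightarrow R(a{::}l,\,b{::}l'),\qquad R(l,l')\Rightarrow R(a{::}l,\,b{::}l'),\qquad\neg R(l,l).
\]
They have the elementary solution $l\ne l'$. Every model separates distinct lists of equal length. A vector model of dimension $d$ would therefore give an injective Presburger function $\Z^{d+1}\to\Z^d$. No such function exists, because Presburger functions grow at most linearly.

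\begin{corollary}
There is a procedure that, given $\PP$, halts exactly when $\hP$ has a tame closure model, and then returns a typing of $\PP$. It halts in particular whenever $\PP$ has a tame closure model.
\end{corollary}
\begin{proof}
Enumerate the assignments of closed types and test each by Lemma~\ref{lem:normal}.\qed
\end{proof}

The tame model in this statement need not be computable, and need not have a decidable theory.

\subsection{Limitations}

Theorem~\ref{thm:main} does not say that all solvable problems are typable. It turns a proof of untypability into a lower bound for all tame theories of closures at once. For example, let $\PP_1$ consist of $\nm{Empty}$, $\nm{Ins}$ and
\begin{align*}
\nm{Full}\ x&=\mathsf{true}\\
\nm{Del}\ z\ g\ x&=x\ne z\land g\,x\\
\nm{Sep}\ f\ g&=(\exists x.\ f\,x\land g\,x)\lor\exists z.\ \nm{Sep}\ (\nm{Ins}\ z\ f)\ (\nm{Del}\ z\ g)\\
G&=\nm{Sep}\ \nm{Empty}\ \nm{Full}.
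\end{align*}

\begin{proposition}
The problem $\PP_1$ is solvable, but neither it nor its full-capture form has a tame closure model.
\end{proposition}
\begin{proof}
For a solution, let $\nm{Sep}\ f\ g$ mean that $f$ and $g$ intersect, and interpret the other variables by their equations.

Suppose that there is a typing, and put it in the form of Lemma~\ref{lem:normal}. By monotonicity and induction on the size of $S$, we have $|n_{\nm{Sep}}|\,S\,(\Z\setminus S)=0$ for every finite set $S$. By \eqref{eq:zero}, there are codes with $S\sqsubseteq|b_1|$, $\Z\setminus S\sqsubseteq|b_2|$ and $|n_{\nm{Sep}}|\,|b_1|\,|b_2|=0$. The equation for $\nm{Sep}$ makes $|b_1|$ and $|b_2|$ disjoint, so $|b_1|=S$. Thus all finite sets are instances of $\theta_{\iota\to o}$, contrary to fact (P1) of Appendix~\ref{app:tame}. Now apply Theorem~\ref{thm:main}.\qed
\end{proof}

Theorem~\ref{thm:rigid} also depends on the background theory. Take an infinite set with equality only, and add a sort for its finite subsets together with membership. Every permutation of the set extends to an automorphism, so no new relation on it is definable without parameters. Yet the finite subsets are not instances of one formula of equality.

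\section{Conclusion}\label{sec:conclusion}

\subsection{Conclusion}

Over linear integer arithmetic, a tame theory of closures cannot prove more than refinement types with ghost parameters. If closures capture only their free variables, all tame theories together prove strictly less. If closures capture their whole scope, the two approaches have the same power, and Presburger catamorphisms already attain it. To go further, a solver for defunctionalized clauses must find models that define a non-Presburger relation on the integers.

\subsection{Future work}

\paragraph{Beyond tame models}
The natural invariant for $\PP_1$ treats closures as sets. Such a model is not tame, although its clauses may be checkable in a decidable fragment of its theory. We do not know a type system that matches such fragments exactly.

\paragraph{Other background theories}
Theorem~\ref{thm:rigid} uses both addition and the well-ordering of $\N$. It remains to determine for which other theories Theorem~\ref{thm:first} holds.

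\paragraph{Implementation}
Our results concern the existence of certificates and not the cost of finding them. We have not implemented full capture. It would be useful to test it with a catamorphism-based solver, whose templates would in general have to allow piecewise affine maps to match our construction.

\appendix

\section{Supplements for generic types}\label{app:generic}

\begin{proof}[of Lemma~\ref{lem:definable}]
First, $|a'|\sqsubseteq|a|$ is Presburger, by induction on the sort. At sort $\iota$ it is equality. At a relational sort, apply \eqref{eq:below} to $f=|a'|$ and expand $|a'|\,|b_1|\cdots|b_k|$ by \eqref{eq:zero}. What remains are integer quantifiers, the formula $\theta$, and comparisons at smaller sorts.

Next we use induction on $N$. Integer terms are immediate. For $N=h\,N_1\cdots N_j$, apply \eqref{eq:below} to $f=\sem N_\eta$ and expand
\[
|\eta(h)|\ \sem{N_1}_\eta\cdots\sem{N_j}_\eta\ |b_1|\cdots|b_k|
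\]
by \eqref{eq:zero}. This leaves comparisons of the forms $\sem{N_i}_\eta\sqsubseteq|b'|$ and $|b_i|\sqsubseteq|b'|$, which are Presburger. The same expansion handles atoms. Induction on $F$ finishes the proof.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:normal}]
Call a type \emph{prime} if it has the form $\forall\bar c.\ A_1\to\cdots\to A_k\to\ot\varphi$, where each $A_j$ is a binder $x_j{:}\iota$ or a type. Meets commute with each other and with the right-hand side of an arrow. So, after renaming bound variables, every type can be rewritten as an intersection of finitely many primes with the same denotation.

Let $\mathcal T$ be the finite set containing the types $\Gamma(X)$ and, hereditarily, the argument types $A_j$ of their primes. Number the members of sort $\rho$ as $\tau_1,\dots,\tau_r$. Describe $\tau_i$, together with values of its free variables, by the vector consisting of $i$ and those values, padded with zeros to a common length $d_\rho$.

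Let $\theta_\rho(a,\bar b)$ be false exactly when the following holds. The vector $a$ describes some $\tau_i$ with values of its free variables, and for some prime of $\tau_i$ there are values of $\bar c$ and of the $x_j$ such that
\begin{itemize}
\item $\varphi$ is false;
\item $b_j$ is the value of $x_j$ whenever $A_j$ is a binder;
\item $b_j$ describes $A_j$ under these values whenever $A_j$ is a type.
\end{itemize}
This condition is Presburger, and $\theta_\rho(0,\bar b)$ is true. By \eqref{eq:zero} and induction on sorts, $|a|$ is the denotation of the type that $a$ describes. Let $n_X$ describe $\Gamma(X)$.

To make the basis tight, replace each $\theta(a,\bar b)$ by the relation $|a|\,|b_1|\cdots|b_k|=1$, which is Presburger by Lemma~\ref{lem:definable}. By \eqref{eq:zero} and monotonicity, $|a|\,\bar f=0$ holds exactly when some $\bar b$ satisfies $|a|\,|b_1|\cdots|b_k|=0$ and $f_j\sqsubseteq|b_j|$ for all $j$. So, by induction on sorts, the replacement changes no denotation.

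By \eqref{eq:below}, $\Gamma$ is a typing if and only if $G$ is false and, for all $X$ and $\eta$, $\sem{F_X}_\eta=1$ implies $\theta(n_X,\eta(\bar x))$. By Lemma~\ref{lem:definable}, this is a Presburger sentence that can be computed. Only finitely many sorts are involved.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:ghost}]
Fix $\eta$. We first show that suitable values $b_j$ for $g_j(\eta)$ exist.

If $\sem A_\eta=0$, then \eqref{eq:zero} gives $\bar b$ with $\sem{N_j}_\eta\sqsubseteq|b_j|$ and $|\eta(h)|\,|b_1|\cdots|b_k|=0$. For each simple $N_j$, replace $b_j$ by $\eta(N_j)$. This lowers $|b_j|$ to $\sem{N_j}_\eta$, so the value stays $0$.

If $\sem A_\eta=1$, take $b_j=\eta(N_j)$ for simple $N_j$, and $b_j=0$ otherwise. Since $|0|=\top$, we have $|\eta(h)|\,|b_1|\cdots|b_k|=1$.

In both cases, (i) holds, and (ii) follows from tightness. By Lemma~\ref{lem:definable}, the conditions (i) and (ii) are Presburger in $\eta$ and $\bar b$. Order $\Z$ as $0,1,-1,2,-2,\dots$ and tuples lexicographically. This is a Presburger well-order, so the least suitable $\bar b$ is a Presburger function of $\eta$.\qed
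\end{proof}

\section{Supplements for tame structures}\label{app:tame}

\subsection{Preliminaries}

For $S\subseteq\Z$ and $p\ge1$, let $\partial_pS$ be the symmetric difference of $S$ and $S+p$. We write $\#S$ for cardinality. Note that $\#\partial_{jp}S\le j\cdot\#\partial_pS$. We use four standard facts.
\begin{enumerate}
\item[(P1)] For each Presburger formula $\psi(x,\bar a)$ there are $p$ and $K$ such that $\#\partial_p\{x\mid\psi(x,\bar a)\}\le K$ for all $\bar a$. This follows from quantifier elimination, taking for $p$ a common multiple of the moduli.
\item[(P2)] Every infinite Presburger subset of $\N^k$ contains a ray $\{g+nv\mid n\in\N\}$ with $v\in\N^k\setminus\{0\}$, because it is semilinear \cite{GS66}.
\item[(P3)] The domain of a Presburger function splits into finitely many Presburger sets, on each of which the function is affine with rational coefficients \cite[Theorem~1]{Clu03}.
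\item[(P4)] A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ \cite{FW65}.
\end{enumerate}

Until the end of Section~\ref{app:functions}, fix a tame structure $\mathcal B$. ``Definable'' means definable in $\mathcal B$ without parameters. A \emph{family} is a collection of sets $\{\bar x\mid\varphi(\bar x,\bar u)\}$ of integer tuples, where $\bar u$ ranges over a definable set. A family of functions is a family of graphs. Formulas can quantify over the members of a family by quantifying over $\bar u$.

A family is \emph{uniform} if its members are instances of one Presburger formula. It is an \emph{integer family} if $\bar u$ consists of integer variables. By tameness, integer families are uniform. Theorem~\ref{thm:rigid} says that all families are uniform.

We repeatedly obtain integer families by selection. Subsets of $\N$ are definably ordered by comparing them at the first position where they differ. Suppose that a definable condition, with integer parameters, holds for only finitely many distinct members of a family for each value of the parameters. Then the lexicographically least such members form an integer family.

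\subsection{Finite sets}

\begin{lemma}\label{lem:key}
Let $\mathcal G$ be a family of finite subsets of $\N$ whose cardinalities are unbounded. Then $\mathcal G$ contains an integer family whose cardinalities are unbounded.
\end{lemma}
\begin{proof}
We may discard the empty set. For $t\ge0$, a \emph{$t$-head} of a set $S$ is an $x\in S$ such that $S\cap[x-t,x)$ is empty. The \emph{block} of a $t$-head $x$ consists of the $y\in S$ with $y\ge x$ such that $(x,y]$ contains no $t$-head. The blocks partition $S$.

Write $S'\prec S$ if $S'\ne S$ and, for some $t$, both of the following hold:
\begin{itemize}
\item the relation $x-t\le x'\le x$ is a bijection between the $t$-heads $x$ of $S$ and the $t$-heads $x'$ of $S'$;
\item for each related pair, the block of $x'$ is the block of $x$ translated by $x'-x$.
\end{itemize}
This relation is definable on $\mathcal G$. If $S'\prec S$, then the two sets have the same cardinality and $S'$ has a smaller sum. Let $\mathcal L$ be the family of members of $\mathcal G$ that have no $\prec$-predecessor in $\mathcal G$. A member of least sum among those of a given cardinality lies in $\mathcal L$. Hence $\mathcal L$ is infinite.

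We claim that $\mathcal L$ has only finitely many members of each cardinality $k$. Describe $\{s_1<\dots<s_k\}$ by its gap vector $(s_1,s_2-s_1,\dots,s_k-s_{k-1})$. For fixed $k$, the gap vectors of members of $\mathcal L$ form a definable subset of $\N^k$, which is Presburger by tameness. Suppose that it is infinite. By (P2), it contains a ray $g+nv$. Let $S_n\in\mathcal L$ have gap vector $g+nv$. Put $t=\sum_i(g_i+v_i)$, and take $n>t$.

The $i$th gap of $S_n$ or $S_{n+1}$ exceeds $t$ if $v_i>0$, and equals $g_i\le t$ otherwise. So in both sets the $t$-heads are the first element and the elements whose index $i$ has $v_i>0$. Blocks with the same index are translates of each other. The $i$th element of $S_{n+1}$ exceeds that of $S_n$ by $v_1+\dots+v_i$, which lies in $[0,t]$. Heads with different indices are not related, since an interval $[x-t,x]$ contains at most one $t$-head of $S_n$. Thus $S_n\prec S_{n+1}$, which contradicts $S_{n+1}\in\mathcal L$. This proves the claim.

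For each $m$ that is the maximum of some member of $\mathcal L$, select the lexicographically least member with maximum $m$. The result is an integer family. It is infinite because $\mathcal L$ is, so by the claim its cardinalities are unbounded.\qed
\end{proof}

\subsection{Sets of integers}

\begin{lemma}\label{lem:unary}
For every family $\mathcal F$ of subsets of $\Z$, there are $p$ and $K$ such that $\#\partial_pS\le K$ for all $S\in\mathcal F$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ consist of the nonempty finite factors $w=w_0\cdots w_{\ell-1}$ of the characteristic sequences of members of $\mathcal F$. Such a word is given by a member of $\mathcal F$, a starting point and a length, so $\mathcal W$ can be treated as a family. It is closed under taking nonempty factors. Put
\[
\partial_pw=\{i\mid p\le i<\ell,\ w_i\ne w_{i-p}\}.
\]
The word $w$ has period $p$ when this set is empty. Cutting $w$ just before each position of $\partial_pw$ splits it into $\#\partial_pw+1$ factors of period $p$. Any finitely many elements of $\partial_pS$ are visible in one factor of $S$. It therefore suffices to bound $\#\partial_pw$ on $\mathcal W$ for some $p$.

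\emph{Step 1: there are $p$ and $c$ such that every word in $\mathcal W$ that has a period $q$ and length at least $cq$ has period $p$.}
Whenever $\mathcal W$ has a word of length $\ell$ and least period $q$, let $w_{q,\ell}$ be the lexicographically least one. These words form an integer family. By (P1), there are $p$ and $K_0$ with $\#\partial_pw_{q,\ell}\le K_0$ for all of them. Put $c=(K_0+1)(p+1)$.

If $\ell\ge cq$, then $w_{q,\ell}$ has a factor of period $p$ and length at least $(p+1)q\ge p+q$. By (P4), this factor has period $\gcd(p,q)$. It covers all residues modulo $q$, so the whole word has period $\gcd(p,q)$. Since $q$ is the least period, $q$ divides $p$.

Now let $w\in\mathcal W$ have a period $q$ and length $\ell\ge cq$. Its least period $q_0$ satisfies $\ell\ge cq_0$, and $w_{q_0,\ell}$ exists. Hence $q_0$ divides $p$, and $w$ has period $p$.

\emph{Step 2: for this $p$, the numbers $\#\partial_pw$ are bounded.}
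Suppose not. By Lemma~\ref{lem:key}, the family $\{\partial_pw\mid w\in\mathcal W\}$ contains an integer family $(S_m)$ with unbounded cardinalities. Let $w^m$ be the lexicographically least among the shortest words $w\in\mathcal W$ with $\partial_pw=S_m$. These words form an integer family, so there are $q$ and $K_1$ with $\#\partial_qw^m\le K_1$ for all $m$.

Thus $w^m$ splits into at most $K_1+1$ factors of period $q$. By Step~1, each of them is shorter than $cq$ or has period $p$. So each contains at most $\max(cq,p)$ positions of $\partial_pw^m$. This bounds $\#S_m$, a contradiction.\qed
\end{proof}

\subsection{Functions}\label{app:functions}

\begin{lemma}\label{lem:function}
Every family $\mathcal F$ of functions $\Z\to\Z$ is uniform.
\end{lemma}
\begin{proof}
For $p\ge1$ and $M\ge0$, let $J_{p,M}(f)$ be the set of $x$ such that $f(x+p)-f(x)\notin[-M,M]$.

\emph{Step 1: for some $p$ and $M$, the numbers $\#J_{p,M}(f)$ are bounded on $\mathcal F$.}
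The sets $J_{p,M}(f)$, with $p$, $M$ and $f$ all varying, form a family. By Lemma~\ref{lem:unary}, there are $r$ and $K_0$ with $\#\partial_rJ_{p,M}(f)\le K_0$ throughout. Each of these sets is a union of at most $K_0+r$ progressions of difference $r$. Indeed, a maximal such progression either starts at an element of $\partial_rJ_{p,M}(f)$ or is unbounded below.

Suppose that the claim fails. Then for all $p$, $M$ and $\ell$, there are $f\in\mathcal F$ and $m\in\Z$ with $m,m+r,\dots,m+\ell r\in J_{p,M}(f)$. Consider all the functions $i\mapsto f(m+i)$ on $[0,\ell r+p]$ that arise in this way. Let $g_{p,M,\ell}$ be the lexicographically least, where values are compared in the well-order $0,1,-1,2,\dots$. It exists because the domain is finite. The function $(p,M,\ell,i)\mapsto g_{p,M,\ell}(i)$ is definable, and hence Presburger.

Split its domain into pieces by (P3), and apply (P1) to each piece in the variable $i$, with a common period $p_1$. There is then a number $K_1$ such that, for any fixed $(p,M,\ell)$, at most $K_1$ pairs $i,i+p_1$ in the domain lie in different pieces. Within a piece, the increment from $i$ to $i+p_1$ is a constant. Choose $M_1$ so that all these constants lie in $[-M_1,M_1]$.

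Take $(p,M,\ell)=(p_1,M_1,K_1)$. By construction, the increment of $g_{p,M,\ell}$ lies outside $[-M_1,M_1]$ at the $K_1+1$ positions $0,r,\dots,K_1r$. This is a contradiction.

\emph{Step 2: uniformity.}
Fix $p$ and $M$ from Step~1, and put $\delta(x)=f(x+p)-f(x)$. Below, ``almost all'' allows a number of exceptions that is bounded independently of $f$.

The sets $\delta^{-1}(j)$, for $f\in\mathcal F$ and $j\in[-M,M]$, form a family. By Lemma~\ref{lem:unary} and Step~1, there is a multiple $q$ of $p$ such that $\delta(x+q)=\delta(x)\in[-M,M]$ for almost all $x$. Put $\varepsilon(x)=f(x+q)-f(x)$, which is the sum of $\delta$ over $x,x+p,\dots,x+q-p$. Then $\varepsilon(x+q)=\varepsilon(x)\in[-qM,qM]$ for almost all $x$.

Hence $\Z$ splits into boundedly many progressions of difference $q$, possibly singletons or infinite, on each of which $f$ is affine with slope $j/q$ for some integer $j\in[-qM,qM]$. One Presburger formula describes all such functions. For each progression, its parameters give the endpoints (or flags for their absence), the choice of $j$, and one point of the graph.\qed
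\end{proof}

\begin{proof}[of Theorem~\ref{thm:rigid}]
We show by induction on $n$ that every family of functions $\Z^n\to\Z$ is uniform. The theorem follows by taking characteristic functions. The case $n=0$ is trivial.

For $n\ge1$, the sections $y\mapsto f(\bar x,y)$, with $f$ in the family and $\bar x\in\Z^{n-1}$, form a family. By Lemma~\ref{lem:function}, their graphs are instances of a Presburger formula $\psi(y,z,\bar a)$. Let $\bar a_f(\bar x)$ be the least tuple, in a Presburger well-order, for which $\psi$ defines the section at $\bar x$. As $f$ varies, each coordinate of $\bar a_f$ ranges over a family of functions $\Z^{n-1}\to\Z$, which is uniform by induction. Substituting the resulting formulas in $\psi(y,z,\bar a_f(\bar x))$ gives one Presburger formula whose instances include the graph of every $f$.\qed
\end{proof}

\subsection{The datatype of closures}\label{app:term}

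\begin{proof}[of Proposition~\ref{prop:term}]
It suffices to show that the structure consisting of $\Z$ and the datatype is tame. If no constructor takes a closure argument, the datatype is a finite union of powers of $\Z$ and the claim is clear. So assume that there are closures of arbitrarily large height.

Add testers and selectors, where a selector applied to the wrong constructor returns $0$ or a fixed nullary constructor. These symbols are definable. A \emph{path} is a closure variable with zero or more selectors applied to it. A formula is \emph{basic} if it is a Boolean combination of testers on paths, equations between closure-valued paths, and Presburger formulas applied to integer variables and integer-valued paths. We show that every formula is equivalent to a basic one with no new free variables. This suffices, since a basic formula without closure variables is Presburger.

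Nested terms can be removed with existential quantifiers, and an equation $C(\bar x)=u$ between a constructor on variables and a variable is equivalent to a basic formula. An integer quantifier is eliminated by passing to disjunctive normal form and absorbing it into the Presburger part.

It remains to treat $\exists u.\psi$, where $u$ is a closure variable and $\psi$ is basic. Let $r$ exceed the length of every path in $\psi$. Every closure is an instance of one of finitely many constructor patterns with distinct fresh variables, in which closure variables occur only at depth $r$. Substitute each pattern for $u$, and evaluate the testers and selectors applied to it. We obtain a disjunction of formulas $\exists\bar y\,\exists\bar w.\,\psi'$, with integer variables $\bar y$ and closure variables $\bar w$. No tester or selector is applied to any variable of $\bar w$. These variables occur only in equations between terms built by constructors from $\bar w$, integer terms, and paths on other variables.

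Simplify all equations involving constructors or $\bar w$ as follows.
\begin{itemize}
\item An equation between two constructor terms becomes $\mathsf{false}$ or a conjunction of equations between their arguments.
\item An equation $C(\bar s)=\pi$, where $\pi$ is a path on a variable outside $\bar w$, becomes a tester on $\pi$ together with equations between the $s_i$ and the selectors of $\pi$.
\item An equation $w=w$ becomes $\mathsf{true}$, and $w=s$ becomes $\mathsf{false}$ if $w$ is a proper subterm of $s$.
\end{itemize}
Every remaining atom either is basic and free of $\bar w$, or has the form $w=s$ with $w$ in $\bar w$ and not in $s$. Pass to disjunctive normal form. If a disjunct contains such an equation positively, substitute $s$ for $w$ and repeat with one variable fewer.

Otherwise, $\bar w$ occurs in the disjunct only in disequations $w\ne s$. Whatever the values of the other variables, these can all be satisfied by giving the variables $\bar w$ values whose heights are large and far apart. Indeed, the height of $s$ is then either independent of $\bar w$, or within a constant of the height of a variable of $\bar w$ other than $w$. So these disequations and $\exists\bar w$ can be deleted. Finally, eliminate $\exists\bar y$ as above.\qed
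\end{proof}

\section{Supplements for the second direction}\label{app:second}

This appendix proves Theorem~\ref{thm:second}. By Lemma~\ref{lem:normal}, fix a tight basis and codes $n_X$ such that $X\mapsto|n_X|$ solves $\PP$. By \eqref{eq:below}, for all $X$ and $\eta$,
\begin{equation}\label{eq:sol}
\sem{F_X}_\eta=1\ \Rightarrow\ \theta(n_X,\eta(\bar x)),\qquad\text{and}\qquad\sem G_\eta=0 .
\end{equation}
Suppose that $N_j$ is a non-simple argument of an atom, and $N_j\,\bar z$ is an atom with fresh $\bar z$. Then Lemma~\ref{lem:ghost}(i) and \eqref{eq:below} give
\begin{equation}\label{eq:arg}
\sem{N_j\,\bar z}_\eta=1\ \Rightarrow\ \theta(g_j(\eta),\eta(\bar z)),
\end{equation}
where $g_j$ does not depend on the codes of $\bar z$.

\subsection{Derivations}

For a scope, let $\Gamma$ give each $X$ the type $T(n_X)$, and each relational parameter $x$ the type $T(a_x)$, where $a_x$ is a tuple of fresh integer variables. Regard $\eta$ as the tuple of these variables and the integer variables in scope. Let $\chi_F$ be the Presburger formula for $\sem F_\eta=1$. We show that $\Gamma\vdash F:\ot{\chi_F}$.

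For an atom $A=h\,N_1\cdots N_k$, we use induction on the total size of its non-simple arguments, for all scopes at once. Take $g_1,\dots,g_k$ from Lemma~\ref{lem:ghost}. If $N_j$ is a relational parameter, it has type $T(g_j(\eta))$ by \textsc{(Var)}. If $N_j$ is not simple, extend the scope by $\bar z$. The induction hypothesis applies to $N_j\,\bar z$, and by \eqref{eq:arg} and \textsc{(Sub)} this atom has type $\ot{\theta(g_j(\eta),\eta(\bar z))}$. Discharge $\bar z$ from right to left by \textsc{(Abs)} and \textsc{(Eta)}, applying \textsc{(Gen)} to $a_z$ after each relational $z$. This gives $\Gamma\vdash N_j:T(g_j(\eta))$.

Now \textsc{(Var)}, \textsc{(Inst)} and \textsc{(App)} give $A$ the type $\ot{\theta(\eta(h),g_1(\eta),\dots,g_k(\eta))}$. By Lemma~\ref{lem:ghost}(ii) and \textsc{(Sub)}, it has type $\ot{\chi_A}$.

The rules \textsc{(Con)}, \textsc{(Log)} and \textsc{(Exi)} extend the claim to all goal formulas. By \eqref{eq:sol}, the rules \textsc{(Sub)}, \textsc{(Abs)} and \textsc{(Gen)} give $\lambda\bar x.F_X$ the type $T(n_X)$, and give $G$ the type $\ot{\mathsf{false}}$. So the typing $X\mapsto T(n_X)$ is derivable.

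\subsection{The vector model}

Every atom $\hat A=h\,\hat N_1\cdots\hat N_k$ of $\hP$ arises from an atom $A=h\,N_1\cdots N_k$ with the same scope, which mentions no new variable. We call $A$ its \emph{origin}. Take the functions $g_j$ of Lemma~\ref{lem:ghost} for $A$. If $N_j$ is simple, then $\hat N_j=N_j$. Otherwise $\hat N_j=Y\,\bar v$, where $\bar v$ is the whole scope. In that case we write $g_Y$ for $g_j$, $\rho_Y$ for the sort of $N_j$, and $s_Y$ for the length of $\bar v$. Thus $g_Y$ is a function of the codes of the first $s_Y$ arguments of $Y$.

\paragraph{Closures}
A \emph{label} is a top-level variable of $\hP$, or a pair $(\rho,a)$, where $\rho$ is the relational sort of a parameter or argument in $\hP$ and $a\in\Z^{d_\rho}$. The pair has sort $\rho$. A \emph{frame} is a tuple $[H;b_1,\dots,b_i]$, where $H$ is a label of sort $\sigma_1\to\cdots\to\sigma_m\to o$, $i<m$, and $b_j\in\Z^{d_{\sigma_j}}$. Let $\closr$ be the set of frames. It is a finite disjoint union of powers of $\Z$, so tags and padding make it a Presburger set of vectors.

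For an integer or frame $u$, define a code $\rd_\sigma(u)$. It is $u$ if $\sigma=\iota$ and $u$ is an integer. It is $a$ if $u=[(\sigma,a);\,]$. It is $0$ in all other cases. The subscript will always be the sort of the position being filled. Define also
\[
\nf[Y;b_1,\dots,b_i]=[(\rho_Y,g_Y(b_1,\dots,b_{s_Y}));\,b_{s_Y+1},\dots,b_i]
\]
when $Y$ is new and $i\ge s_Y$, and let $\nf$ fix every other frame.

\paragraph{Operations}
For every top-level variable $Z$ of $\hP$, put
\[
C_Z^i(u_1,\dots,u_i)=\nf[Z;\rd(u_1),\dots,\rd(u_i)].
\]
For a frame $c=[H;b_1,\dots,b_i]$ whose label has arity $m$, put
\begin{align*}
\Apply(c,u,c')&\iff i+1<m\ \text{ and }\ c'=\nf[H;b_1,\dots,b_i,\rd(u)],\\
\IO(c,u)&\iff i+1=m\ \text{ and }\ \theta(a,b_1,\dots,b_i,\rd(u)).
\end{align*}
In the second line, $a$ is the code in $H$ if $H$ is a pair, and $a=n_X$ if $H$ is an original variable $X$. If $H$ is a new variable, $\IO(c,u)$ is false. All these operations are Presburger, $\Apply$ is the graph of a partial function, and (D1) holds by construction.

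\paragraph{The remaining clauses}
Give the variables of a scope arbitrary values in this structure, and let $\eta$ be obtained by applying $\rd$ to them. We claim that if the translation of an atom $\hat A$ holds, then its origin satisfies $\sem A_\eta=1$.

Suppose first that the head $h$ is a parameter of sort $\rho$ whose value is not of the form $[(\rho,a);\,]$. Then $\eta(h)=0$, so $h$ denotes $\top$ and the claim holds.

Otherwise, the value of $h$ is a frame with no arguments, whose label carries the code $\eta(h)$. Each argument $\hat N_j$ has a unique value, and $\rd$ maps it to $g_j(\eta)$. For simple arguments this is Lemma~\ref{lem:ghost}(i). For $Y\,\bar v$ it holds because the value is $[(\rho_Y,g_Y(\eta));\,]$. So the translation of $\hat A$ says $\theta(\eta(h),g_1(\eta),\dots,g_k(\eta))$, and the claim follows from Lemma~\ref{lem:ghost}(ii).

Atoms occur only positively in goal formulas. Hence, if the translated body of an original variable $X$ holds, then $\sem{F_X}_\eta=1$. By \eqref{eq:sol} we get $\theta(n_X,\eta(\bar x))$, which is the conclusion of (D2). In the same way, \eqref{eq:sol} gives (D3).

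Finally, the body of a new variable $Y$ is an atom whose origin is $N_j\,\bar z$. If its translation holds, then the claim and \eqref{eq:arg} give $\theta(g_Y(\eta),\eta(\bar z))$. Since $\bar z$ is not empty, the closure in the conclusion of (D2) has label $(\rho_Y,g_Y(\eta))$, so this formula is that conclusion. The structure is therefore a vector model of $\hP$, which completes the proof of Theorem~\ref{thm:second}.\qed

\end{document}
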